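# The Duality Gap of Timely Truck Transportation with Random Tasks and Wide Time Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Zeng and Chen proposed SPEED, a Lagrangian heuristic that plans the routes and speeds of a truck serving $K$ ordered tasks within time windows. We determine how far its guarantees can be improved on random instances. Our tasks are independent and identically distributed, with regularity assumptions that already hold on a two-road network with cubic fuel rates. For windows of sufficiently large width $W$ and $K\ge W^6$, we prove three limits. (i) The expected duality gap is $\Omega(KW^{-7/2})$. (ii) The best feasible plan generated by optimal multipliers wastes $\Omega(KW^{-2})$ fuel in expectation. (iii) SPEED's optimality condition can be met with probability $\exp(-\Theta(K/W^2))$. The first two bounds are tight up to powers of $\log W$, and an explicit repair step brings the waste down from the second rate to the first. With deadlines only, gap and waste stay bounded, but the probability of meeting the condition decays as $K^{-\kappa}$. Here $\kappa$ is the share of the price sensitivity of travel time that comes from changing routes.

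**KEYWORDS:** Energy-efficient transportation, time windows, Lagrangian relaxation, lower bounds, average-case analysis

## 1 INTRODUCTION

A truck that serves a sequence of tasks can save fuel by choosing its routes, its speeds, and the time it gives to each task. Liu, Zeng and Chen [7] formulated this problem as TREK. They gave an approximation scheme, found it too slow for national road networks, and developed the heuristic SPEED. It puts a price on the travel time of each task, solves one shortest path problem per task, and adjusts the prices by sub-gradient steps.

SPEED has two guarantees: a sufficient condition for optimality [7, Thm. 4.4], and an error bound computed from the multipliers [7, Thm. 4.5]. Neither says how the method scales with the number of tasks. The experiments in [7] use at most six tasks and set every earliest leaving time to zero. We ask how often the condition can be met, how much fuel optimal prices waste, and how small an error the relaxation can certify.

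**Table 1: Results for the random instances of Sec. 2.3. The last column requires large $W$ and $K\ge W^6$, and $\tilde\Theta$ hides powers of $\log W$.**

| | Deadlines only | Windows of width $W$ |
|---|---|---|
| Expected duality gap | $O(1)$ | $\tilde\Theta(KW^{-7/2})$ |
| Expected waste at optimal multipliers | $O(1)$ | $\tilde\Theta(KW^{-2})$ |
| Probability that the condition can be met | $\Theta(K^{-\kappa})$ | $\exp(-\Theta(K/W^2))$ |

**Existing studies.** *Truck planning:* SPEED extends the single-task method of Deng et al. [4]. We know of no average-case analysis of either method.

*Duality gaps:* Bounds of Shapley–Folkman type [1, 12] charge a constant to each active constraint. Such a count gives $O(K)$ here and, as we show, cannot go below order $K/W^2$. Sharper bounds are known for random integer programs whose constraints are few compared with their variables [2, 5, 9]. We borrow their use of reduced costs. In TREK, however, the number of active constraints grows linearly with $K$.

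*Nested constraints and taut strings:* The block structure of optimal prices is familiar from convex resource allocation [13]. The convexified schedule resembles a taut string around a random path, where the scale $W^2$ is known [6, 10]. Those problems are convex and have no duality gap. Our rotation argument and the resulting generating function follow Spitzer [11] and Brunk [3].

**Contributions.** All quantitative results concern the random model of Sec. 2.3.

▷ For wide windows and $K\ge W^6$, we find the expected duality gap up to a factor $O(\log^4W)$. The exponent $7/2$ comes from rare short blocks of tasks.

▷ In the same regime, we show that optimal prices waste far more fuel than the gap, and we give a repair step that removes the difference.

▷ We show that the optimality condition of [7] is also necessary when fuel functions are smooth and no task is driven entirely at speed limits. We determine the rate at which its probability decays.

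## 2 MODEL AND PROBLEM FORMULATION

### 2.1 System Model

Task $i$ takes the truck from node $\sigma_i$ to node $\sigma_{i+1}$. A *plan* chooses a route for each task and a speed on each segment. Fuel on a segment is strictly convex in its travel time, and waiting at the nodes $\sigma_i$ is free. Node $\sigma_i$ has a latest arrival time $T_i^{\rm in}$ and an earliest leaving time $T_i^{\rm out}$. By [7, Thm. 4.1], a plan with driving times $d_i$ is feasible if and only if
$$\sum_{i=k}^r d_i\le T^{\rm in}_{r+1}-T^{\rm out}_k\qquad(1\le k\le r\le K).\tag{1}$$
Let OPT be the least fuel of a feasible plan.

For a route $p$ of task $i$ and a price $\mu\ge0$, let $g_{i,p}(\mu)$ be the minimum over speeds of fuel plus $\mu$ times driving time. This function is concave, and its derivative $t_{i,p}(\mu)$ is the minimizing driving time. Put $g_i=\min_pg_{i,p}$, and call $g_{i,p}-g_i$ the *excess* of $p$.

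A route and speeds attaining $g_i(\mu)$ form a *best response*. Let $\delta_i^-(\mu)$ and $\delta_i^+(\mu)$ be the least and greatest driving times of best responses. If they differ, $\mu$ is a *switching price*. Otherwise we write $\delta_i(\mu)$.

Multipliers $\lambda_k^r\ge0$ for (1) give task prices $\mu_i=\sum_{k\le i\le r}\lambda_k^r$ and the dual function
$$D(\lambda)=\sum_ig_i(\mu_i)-\sum_{k\le r}\lambda_k^r\,(T^{\rm in}_{r+1}-T^{\rm out}_k).$$
A plan is *generated* by $\lambda$ if each task uses a best response to $\mu_i$. Ties may be broken in any way. SPEED searches among generated plans while trying to maximize $D$.

### 2.2 Two Measures of Performance

Let $\mathrm{GAP}=\mathrm{OPT}-\max D$. Let LOSS be the least fuel of a feasible plan generated by a maximizer of $D$, minus OPT.

The bound of [7, Thm. 4.5] is an upper estimate of a feasible plan's fuel minus $D(\lambda)$. No bound of this kind can be smaller than GAP. The condition of [7, Thm. 4.4] asks for a generated plan that is feasible and satisfies complementary slackness.

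**Theorem 2.1.** *This condition can be met if and only if $\mathrm{GAP}=0$. Moreover, suppose that the fuel functions are continuously differentiable. If some $\lambda\ge0$ generates an optimal plan in which every task has a segment driven strictly between its speed limits, then $\mathrm{GAP}=0$.*

*Proof.* See Appendix 7.1. □

### 2.3 Random Instances

Each task comes with a time *allowance* $b_i$, and the pairs (task, allowance) are independent and identically distributed. With $s_i=b_1+\dots+b_i$, set
$$T_1^{\rm out}=0,\qquad T_{i+1}^{\rm in}=s_i,\qquad T_{i+1}^{\rm out}=\max\{0,s_i-W\}.$$
The width $W$ is a positive integer, or $\infty$ for deadlines only. We assume the following for constants $B\ge1$ and $v>0$ and an interval $M=[\mu_{\rm lo},\mu_{\rm hi}]$ of positive prices.

**(A1) Elastic speeds.** A task has at most $B$ routes, and all driving times are at most $B$. On $M$, the difference quotients of each $t_{i,p}$ lie in $[-B,-1/B]$.

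**(A2) Noisy allowances.** Given the task, $b_i$ has a log-concave density with variance at least $v$, supported in $(\delta_i^+(\mu_{\rm hi}),\delta_i^-(\mu_{\rm lo}))$.

**(A3) Smooth switching.** Each fixed price in $M$ is almost surely not a switching price. Thus $\mathbb E[\delta_i(\mu)-b_i]$ has a unique zero $\mu^*$ inside $M$. Near $\mu^*$, the function $-\mathbb E\delta_i$ has a Lipschitz derivative $a$. Also near $\mu^*$, the measure $U\mapsto\mathbb E\sum_{\mu\in U}(\delta_i^+(\mu)-\delta_i^-(\mu))$ has a Lipschitz density $J$, with $J(\mu^*)>0$.

**(A4) Few near-ties.** For every $\varepsilon>0$, the probability that two routes of a task have excess at most $\varepsilon$ at $\mu^*$ is at most $B\varepsilon$.

Define $\kappa=J(\mu^*)/a(\mu^*)$. By (A1), $a\ge J+1/B$, so $0<\kappa<1$. Throughout, $c$ and $C$ denote positive constants that depend only on the distribution.

**Example.** A truck shuttles between two terminals joined by two-way roads of lengths 1 and 2, with speed range $[1/4,4]$. The load $\rho$ is uniform on $[0,1]$, and the allowance is independently uniform on $[1,2]$. For a parameter $w>0$, the fuel rates at speed $r$ are
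$$f_1=\left(\tfrac32+3w\rho\right)r+\tfrac12r^3,\qquad f_2=\tfrac34wr+\tfrac12r^3 .$$
On $M=[1/27,27]$ the best speed is $\mu^{1/3}$. The priced costs of the two roads differ by $\frac32(1-w+2w\rho-\mu^{2/3})$. Hence (A1)–(A4) hold with $\mu^*=1$, $J(1)=1/(3w)$ and $a(1)=1/2+1/(3w)$. This gives $\kappa=2/(2+3w)$, so every value in $(0,1)$ occurs.

## 3 THE STRUCTURE OF OPTIMAL PRICES

A *schedule* is a sequence $x_0,\dots,x_K\in[-W,0]$ with $x_0=x_K=0$. Task $i$ ends at time $s_i+x_i$, so its *slot* has length $t_i=b_i+x_i-x_{i-1}$. A plan is feasible exactly when its driving times fit into the slots of some schedule.

An *equilibrium* is a schedule together with prices $\mu_i$ in the interior of $M$ such that
$$\delta_i^-(\mu_i)\le t_i\le\delta_i^+(\mu_i),\qquad \mu_i>\mu_{i+1}\Rightarrow x_i=0,\qquad \mu_i<\mu_{i+1}\Rightarrow x_i=-W.\tag{2}$$
A *run* is a set of consecutive tasks, and a *block* is a maximal run of equal price. Task $i$ is a *conflict* if $\mu_i$ is one of its switching prices.

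**Theorem 3.1.** *Under (A1)–(A3), the following hold almost surely.*

*(a) There is a unique equilibrium, and its prices are the task prices of every maximizer of $D$.*

*(b) Let a plan use fuel $F_i$ on task $i$ and fit a schedule $x'$ with slots $t_i'$. Put $R_i=F_i+\mu_it_i'-g_i(\mu_i)\ge0$. Then*
$$\sum_iF_i-\max D=\sum_iR_i+\sum_{i<K}|\mu_i-\mu_{i+1}|\,|x_i'-x_i|.\tag{3}$$

*(c) Each block has at most one conflict, and $\mathrm{GAP}=0$ if and only if there are no conflicts.*

*Proof.* See Appendix 7.2. □

## 4 LOWER BOUNDS FOR TIME WINDOWS

The theorems of this section assume (A1)–(A4), $W\ge W_0$ and $K\ge W^6$, where $W_0$ depends only on the distribution.

### 4.1 The Duality Gap

**Theorem 4.1.** $\ cKW^{-7/2}\le\mathbb E\,\mathrm{GAP}\le CKW^{-7/2}\log^4W.$

*Proof.* See Appendices 7.4 and 7.5. □

Informally, the exponent arises as follows. There is about one block per $W^2$ tasks, and neighbouring blocks differ in price by about $1/W$. A conflict leaves a constant amount of time misallocated. Absorbing this time by changing speeds over a block of $\ell$ tasks costs about $1/\ell$. Passing it to the next block costs about $1/W$.

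A fraction of order $\sqrt\ell/W$ of the blocks have length comparable to $\ell$. The product $(\sqrt\ell/W)\min\{1/\ell,1/W\}$ peaks at $\ell=W$, where it equals $W^{-3/2}$. The gap therefore comes from blocks much shorter than the typical length $W^2$.

### 4.2 Fuel Wasted at Optimal Prices

A plan generated by optimal multipliers cannot spread misallocated time over other tasks. It must sometimes drive fast and then wait.

**Theorem 4.2.** $\ cKW^{-2}\le\mathbb E\,\mathrm{LOSS}\le CKW^{-2}\log^2W.$

*Proof.* See Appendix 7.6. □

The repair step in Appendix 7.5 uses only best-response routes and changes their speeds slightly. It reduces the expected waste by a factor $\Omega(W^{3/2}/\log^4W)$. Thm. 4.2 concerns the multipliers that SPEED aims for, and does not bound the waste at intermediate iterates.

### 4.3 The Optimality Condition

**Theorem 4.3.** $\ e^{-CK/W^2}\le\Pr[\mathrm{GAP}=0]\le e^{-cK/W^2}.$

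*Proof.* See Appendix 7.6. □

By Thm. 2.1, this limits every way of choosing multipliers, whatever the step sizes or the number of iterations.

## 5 DEADLINES WITHOUT EARLIEST LEAVING TIMES

The linear growth in Sec. 4 is caused by the earliest leaving times.

**Theorem 5.1.** *Assume (A1)–(A4) and $W=\infty$. Then $\mathrm{GAP}+\mathrm{LOSS}\le B\mu_{\rm hi}$ almost surely, for every $K$. Moreover, there is a constant $C_0>0$ such that*
$$\Pr[\mathrm{GAP}=0]=(C_0+o(1))\,K^{-\kappa}\qquad(K\to\infty).$$

*Proof.* See Appendix 7.7. □

## 6 CONCLUSION

For independent tasks satisfying (A1)–(A4), optimal prices waste a bounded amount of fuel when there are only deadlines. With wide windows and a long task sequence, they waste about $W^{-2}$ per task. A repair step reduces this to about $W^{-7/2}$, and the relaxation cannot certify an error of smaller order. We leave open the logarithmic factors, narrow windows and dependent tasks. We have not estimated the constants from road data.

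## REFERENCES

[1] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1976.

[2] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.

[3] H. D. Brunk. A generalization of Spitzer's combinatorial lemma. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1964.

[4] L. Deng, M. H. Hajiesmaili, M. Chen, and H. Zeng. Energy-efficient timely transportation of long-haul heavy-duty trucks. In *ACM e-Energy*, 2016.

[5] M. E. Dyer and A. M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, 1989.

[6] M. Lifshits and E. Setterqvist. Energy of taut strings accompanying Wiener process. arXiv:1405.1651.

[7] Q. Liu, H. Zeng, and M. Chen. Energy-efficient timely truck transportation for geographically-dispersed tasks. In *ACM e-Energy*, 2018.

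[8] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[9] G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. In *Applied Probability–Computer Science: The Interface*, 1982.

[10] E. Schertzer. Renewal structure of the Brownian taut string. arXiv:1509.07343.

[11] F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the AMS*, 1956.

[12] M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158.

[13] T. Vidal, D. Gribel, and P. Jaillet. Separable convex optimization with nested lower and upper constraints. arXiv:1703.01484.

## 7 APPENDIX

Write $N=W^2$ and $Y_i(\mu)=\delta_i(\mu)-b_i$. For fixed $\mu\in M$, these variables are atomless, bounded by $B$, and have variance at least $v$.

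We use the following facts from [8]. A sum of independent log-concave variables is log-concave. A log-concave density with variance $\sigma^2$ is at most $1/\sigma$. It is at least $c/\sigma$ within distance $c\sigma$ of its mean, for an absolute constant $c>0$.

### 7.1 Proof of Thm. 2.1

A feasible plan has fuel $D(\lambda)$ exactly when it is generated by $\lambda$ and satisfies complementary slackness. This gives the first claim, whenever the maximum defining GAP is attained. Appendix 7.2 shows that it is attained for our instances.

For the second claim, fix the routes of the optimal plan. Its speeds solve a convex program with linear constraints. So there are multipliers $\lambda'\ge0$, satisfying complementary slackness, whose task prices $\mu_i'$ make these speeds optimal. On a segment strictly between its speed limits, the derivative of fuel with respect to time equals both $-\mu_i$ and $-\mu_i'$. Hence $\mu'=\mu$, and $\lambda'$ generates the plan. □

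### 7.2 Proof of Thm. 3.1

By (A1), each $g_{i,p}(\mu)+\mu^2/(2B)$ is concave on $M$, and so is their minimum over $p$. Therefore
$$\delta_i^-(\mu)-\delta_i^+(\mu')\ge(\mu'-\mu)/B\qquad(\mu<\mu'\text{ in }M).\tag{4}$$

Let $C_i(t)$ be the least fuel for task $i$ within time $t$, and let $\hat C_i$ be its closed convex envelope. The minimum of $\hat C_i(t)+\mu t$ is $g_i(\mu)$. It is attained on $[\delta_i^-(\mu),\delta_i^+(\mu)]$ when $\mu>0$, and on $[\delta_i^-(0),\infty)$ when $\mu=0$.

The convex program of minimizing $\sum\hat C_i$ subject to (1) thus has dual function $D$. It is strictly feasible by (A2), so its value is $\max D$ and this maximum is attained. As the $\hat C_i$ are non-increasing, we may restrict the program to slots of schedules. The optimality conditions for $x$ are then (2), with prices $\mu_i\ge0$.

A block of highest price ends at $x=0$, so one of its tasks has $t_i\ge b_i$. By (A2), its price is below $\mu_{\rm hi}$. A block of lowest price starts at $x=0$, so one of its tasks has $t_i\le b_i$, and its price exceeds $\mu_{\rm lo}$. Thus an equilibrium exists. The slots of any equilibrium minimize the Lagrangian at every maximizer of $D$. By (4), a slot determines its price, so the prices are unique and are those of every maximizer.

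Each task has countably many switching prices. By (A3) and independence, almost surely no two tasks share one in $M$. So a block has at most one conflict. The prices determine $x$ at the ends of blocks, and they determine every non-conflict slot. Hence $x$ is unique, proving (a).

We have $\max D=\sum_i(g_i(\mu_i)-\mu_it_i)$. Summation by parts gives
$$\sum_iF_i-\max D=\sum_iR_i-\sum_{i<K}(\mu_i-\mu_{i+1})(x_i'-x_i).$$
By (2), every product in the last sum is non-positive. This proves (b).

If there is no conflict, best responses fill the equilibrium slots and (3) vanishes. Conversely, if (3) vanishes for some plan, the total time of each block is a sum of best-response times. That total is $\sum b_i$ or $\sum b_i\pm W$, which has a density given the tasks. Only countably many sums of best-response times occur at switching prices. So almost surely no block then has a conflict. □

We record two bounds on $R_i$. Suppose task $i$ uses route $p$ and $\mu_i\pm h\in M$. Since $F_i+\mu t_i'\ge g_{i,p}(\mu)$ for $\mu\in\{\mu_i,\mu_i\pm h\}$, (A1) gives
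$$R_i\ge g_{i,p}(\mu_i)-g_i(\mu_i)+\max\{0,\ h|t_i'-t_{i,p}(\mu_i)|-Bh^2\}.\tag{5}$$
Next, let $p$ be a best-response route, let $t_i'=t_{i,p}(\mu_i)+u$, and suppose $\mu_i\pm B|u|\in M$. Some $\mu'$ within $B|u|$ of $\mu_i$ has $t_{i,p}(\mu')=t_i'$. Using its speeds gives, by concavity,
$$R_i\le(\mu_i-\mu')u\le Bu^2.\tag{6}$$

### 7.3 Four Lemmas

The *clearing price* of a run is the unique $\nu$ with $\sum\delta_i^-(\nu)\le\sum b_i\le\sum\delta_i^+(\nu)$. Almost surely it determines times $t_i\in[\delta_i^-(\nu),\delta_i^+(\nu)]$ with $\sum t_i=\sum b_i$. The run is *primitive* if all partial sums of $t_i-b_i$ are non-positive.

**Lemma 7.1.** *Let $E$ be an event about a run of $\ell$ tasks that is invariant under cyclic shifts. Then $\Pr[E\text{ and the run is primitive}]=\Pr[E]/\ell$. The same holds with non-negative partial sums.*

*Proof.* Clearing prices are atomless by (A2) and (A3). If two of the partial sums indexed $0,\dots,\ell-1$ were equal, two disjoint sets of tasks would have the same clearing price. This has probability zero. So exactly one cyclic shift is primitive, namely the one starting at the largest partial sum. All shifts have the same law. For the second claim, use the smallest partial sum. □

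For a run of $\ell$ tasks, let $\mathcal G$ be the union over $\mu$ of the open intervals $(\sum\delta_i^-(\mu),\sum\delta_i^+(\mu))$.

**Lemma 7.2.** *Let $|s|\le\sqrt\ell$. Let $E$ be an event determined by the tasks and by all but $n\ge1$ specified allowances. Then*
$$\Big|\Pr\big[E,\ s+\textstyle\sum b_i\in\mathcal G\big]-\kappa\Pr[E]\Big|\le C\ell^{1/3}n^{-1/2}\Pr[E]+Ce^{-c\ell^{1/15}}.$$

*Proof.* We may take $\ell$ large. Let $h=\ell^{-2/5}$. For $|\mu-\mu^*|\le h$, let $V(\mu)=\sum_i(\delta_i(\mu^*-h)-\delta_i^-(\mu))$, and let $V_J(\mu)$ be the part of this decrease due to jumps. Both are monotone in $\mu$. Both are sums of independent bounded terms with total variance $O(\ell h)$. By (A3), $\mathbb E[V_J-\kappa V]=O(\ell h^2)$.

Apply Bernstein's inequality on a grid of $\ell$ prices and use monotonicity. Except with probability $Ce^{-c\ell^{1/15}}$, we get $|V_J-\kappa V|\le C\ell^{1/3}$ throughout. Jumps have size at most $B$. Hence every subinterval $H$ of $H_0=[\sum\delta_i(\mu^*+h),\sum\delta_i(\mu^*-h)]$ satisfies
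$$\big||\mathcal G\cap H|-\kappa|H|\big|\le C\ell^{1/3}.$$

Condition on everything but the $n$ allowances. The density $\varphi$ of $s+\sum b_i$ is at most $(vn)^{-1/2}$, and its superlevel sets are intervals. Integrating over levels gives $|\int_{H_0}\varphi\,(1_{\mathcal G}-\kappa)|\le C\ell^{1/3}n^{-1/2}$. Finally, (4) and Hoeffding's inequality give $\Pr[s+\sum b_i\notin H_0]\le Ce^{-c\ell^{1/5}}$. □

The next lemma is a standard gambler's-ruin estimate.

**Lemma 7.3.** *Let $S_n$ be a random walk from 0 with atomless steps $Y$, where $|Y|\le B$ and $\operatorname{Var}Y\ge v$.*

*(a) If $|\mathbb EY|\le\zeta$ and $\zeta\ge1/W$, then $\Pr[S_n\ge0\text{ for all }n\le N]\le C\zeta$.*

*(b) Fix $A\ge1$ and $0<\alpha<\beta$. If $|\mathbb EY|\le A/W$ and $W$ is large, then*
$$\Pr[0<S_n<\beta W\text{ for }1\le n\le N,\ S_N>\alpha W]\ge c/W,$$
*where $c$ may depend on $A,\alpha,\beta$.*

*Proof.* Let $H\ge B$ satisfy $H|\mathbb EY|\le\varepsilon\le v/2$. Start the walk at $y\in[0,B]$ and let $\tau$ be its exit time from $[0,H]$. Before exit, $(S+B)(H+B-S)$ decreases by at least $v/2$ per step in expectation. So $\mathbb E\tau\le8BH/v$, and Wald's identity gives $|\mathbb ES_\tau-y|\le8B\varepsilon/v$.

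For (a), we may assume that $\zeta$ is small. Take $y=0$ and $H=v/(2\zeta)$. The walk exits upward with probability at most $C/H$, and $\Pr[\tau>N]\le CH/N\le C\zeta$.

For (b), the first step exceeds some constant $c_0>0$ with probability at least $c_0$. Take $H=\varepsilon W/A$ with $\varepsilon$ small. From $y\ge c_0$, the walk exits upward with probability at least $c_0/(4H)$, while $\Pr[\tau>N/2]\le16BH/(vN)\le c_0/(8H)$. After an early upward exit, the invariance principle gives the required continuation with probability bounded below. This bound is uniform because the steps are bounded and their variance is at least $v$. □

Put $\theta=1/(10a(\mu^*))$. A run $[k,r]$ with at least $N$ tasks on each side is *guarded* if the sums
$$\sum_{i=k-n}^{k-1}Y_i(\mu^*+2\theta/W)\qquad\text{and}\qquad-\sum_{i=r+1}^{r+n}Y_i(\mu^*-2\theta/W)$$
are positive for $1\le n\le N$ and exceed $W$ for $n=N$. This event is independent of the run itself. It has probability at least $c/W^2$ by Lem. 7.3(b).

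**Lemma 7.4.** *Suppose a guarded run, viewed as an instance of its own, has an equilibrium with all prices within $\theta/W$ of $\mu^*$. Then the full equilibrium agrees with it on the run, and the price drops by at least $\theta/W$ at both ends of the run.*

*Proof.* Consider the equilibrium of tasks $1,\dots,k-1$ alone. Suppose its last price is at most $\mu^*+2\theta/W$. Take the longest final run of at most $N$ tasks with such prices. By the guard, $x$ increases over this run. If the run has $N$ tasks, the increase exceeds $W$, which is impossible. Otherwise the run follows a price drop, so it starts at $x=0$, and again no increase is possible. So the last price exceeds $\mu^*+2\theta/W$.

Likewise, the equilibrium of tasks $r+1,\dots,K$ has first price below $\mu^*-2\theta/W$. Otherwise $x$ would decrease over an initial run, either by more than $W$ or while ending at $x=0$. The three equilibria therefore concatenate to a solution of (2). Uniqueness completes the proof. □

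### 7.4 Proof of the Lower Bound in Thm. 4.1

For small constants $\gamma>0$ and $0<\eta\le\theta$, call a run *rigid* if:

- its clearing price $\nu$ lies in $U=(\mu^*-\eta/W,\mu^*+\eta/W)$; and
- $|\sum t_{i,p_i}(\nu)-\sum b_i|\ge\gamma$ for every choice of routes $p_i$ with excess at most $\eta/W$ at $\nu$.

**Lemma 7.5.** *The constants can be chosen so that a run of length $\ell\in[W/(2B),W/B]$ is rigid with probability at least $cW^{-1/2}$.*

*Proof.* Call a task *close* if two of its routes have excess at most $(B+1)\eta/W$ at $\mu^*$. This has probability at most $C\eta/W$ by (A4). Excess is $B$-Lipschitz in the price. So a task that is not close has only one route whose excess is at most $\eta/W$ somewhere in $U$.

Form $E_i$ from the intervals $(\delta_i^-(\mu),\delta_i^+(\mu))$, $\mu\in U$, by removing all points within $2\gamma$ of some $t_{i,p}(\mu^*)$. Only close tasks have such intervals. By (A3), for small $\gamma$ independent of $\eta$,
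$$\mathbb E|E_i|\ge(2-o(1))J(\mu^*)\eta/W-C\gamma\eta/W\ge J(\mu^*)\eta/W.$$

Suppose $i$ is the only close task. A point $e\in E_i$ in the jump at $\mu$ corresponds to the total $e+\sum_{k\ne i}\delta_k(\mu)$. These totals form a set of measure $|E_i|$, and the run is rigid whenever $\sum b_k$ belongs to it. The set lies within $O(1)$ of $\sum_{k\ne i}\delta_k(\mu^*)$.

Let $\bar b_k$ be the mean of $b_k$ given its task. Given the tasks, $\sum b_k$ has density at least $c_1/\sqrt\ell$ within $c_1\sqrt\ell$ of $\sum\bar b_k$, for some constant $c_1>0$. The variables $\delta_k(\mu^*)-\bar b_k$ have mean zero. By the central limit theorem, their sum over $k\ne i$ has absolute value at most $c_1\sqrt\ell/2$ with probability at least some $c_2>0$.

Choose $\eta$ so that some other task is close with probability at most $c_2/2$. Both conditions on the other tasks are independent of task $i$. Summing over the disjoint choices of $i$ gives probability at least
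$$\ell\cdot\frac{c_2}{2}\cdot\frac{J(\mu^*)\eta}{W}\cdot\frac{c_1}{\sqrt\ell}\ge cW^{-1/2}.\qquad\square$$

Consider a guarded, primitive, rigid run $[k,r]$ of such a length. Its partial sums lie in $[-W,0]$, since $B\ell\le W$. By Lem. 7.4 it is a block, with price drops of at least $\theta/W$ at both ends. Rigidity is invariant under cyclic shifts. So Lems. 7.1 and 7.5 show that the expected number of these blocks is at least
$$\frac K2\sum_{W/(2B)\le\ell\le W/B}\frac1\ell\cdot cW^{-1/2}\cdot cW^{-2}\ge cKW^{-5/2}.$$

Fix such a block and any feasible plan, and put $z=x'-x$. If the plan uses a route of excess above $\eta/W$ in the block, then $R_i>\eta/W$ for that task. Otherwise apply (5) with $h=\min\{\theta,\gamma/2\}/W$. Since $\sum_{i=k}^rt_i'=\sum_{i=k}^rb_i+z_r-z_{k-1}$, rigidity gives
$$\sum_{i=k}^rR_i+\frac\theta W\big(|z_{k-1}|+|z_r|\big)\ge h\gamma-B\ell h^2\ge\frac{h\gamma}2.$$
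Either way, the block and its two ends contribute at least $c/W$ to (3). No term is counted more than twice. Hence $\mathbb E\,\mathrm{GAP}\ge cKW^{-7/2}$. □

### 7.5 Proof of the Upper Bound in Thm. 4.1

Let $\zeta=A\log W/W$ for a large constant $A$, and let $L=\lfloor N/\log^2W\rfloor$. Task $i$ is *typical* if:

- $3N\le i\le K-3N$;
- $|\mu_j-\mu^*|\le\zeta$ whenever $|j-i|\le N$; and
- $x$ varies by at most $W/4$ on $[i-L,i+L]$.

A block is *good* if all its tasks are typical, and *bad* otherwise.

**Lemma 7.6.** *The expected number of bad blocks is at most $CKW^{-4}$. For each $\ell\le L$, the expected number of good blocks of length $\ell$ is at most $CK\zeta^3\ell^{-1/2}$.*

*Proof.* Let $2N\le j\le K-2N$ and suppose $\mu_j>\mu^*+\zeta$. The maximal run around $j$ with prices above $\mu^*+\zeta$ ends at $x=0$. It starts at $x=-W$ unless it contains task 1. So the sum of $Y_i(\mu^*+\zeta)$ over the run is at least $W$, or else it is non-negative and the run has at least $2N$ tasks. These terms have mean at most $-\zeta/B$. Hoeffding's inequality bounds the probability by
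$$\sum_{n\ge1}ne^{-c(W+\zeta n)^2/n}+\sum_{n\ge2N}e^{-c\zeta^2n}\le W^{-7}$$
for large $A$. The case $\mu_j<\mu^*-\zeta$ is symmetric, with task $K$ in place of task 1.

Under the price condition, increments of $x$ lie between those of the walks with steps $Y_i(\mu^*\pm\zeta)$. As $\zeta L=o(W)$, the price condition holds and the variation condition fails with probability at most $CL^2e^{-c\log^2W}$. So the expected number of atypical tasks is at most $6N+KW^{-4}\le7KW^{-4}$. This proves the first claim.

A good block of length $\ell\le L$ has $x=0$ at both ends or $x=-W$ at both ends. In the first case, three independent events occur.

1. The run is primitive and its clearing price is within $\zeta$ of $\mu^*$. The price condition confines $\sum b_i$ to an interval, determined by the tasks, of expected length $O(\ell\zeta)$. By the density bound and Lem. 7.1, the probability is at most $C\zeta\ell^{-1/2}$.
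2. The partial sums of $Y_i(\mu^*-\zeta)$, read backward over the preceding $N$ tasks, are non-negative.
3. The partial sums of $Y_i(\mu^*+\zeta)$ over the following $N$ tasks are non-positive.

The last two follow from $x\le0$ and the price condition. Each has probability at most $C\zeta$ by Lem. 7.3(a). The case $x=-W$ is symmetric. □

We now repair the equilibrium. We add to $x$ a sum $z$ of *profiles*. Each profile has one sign and magnitude at most $B$, and it moves the slots of certain conflicts $i$ to $\delta_i^-(\mu_i)$ or $\delta_i^+(\mu_i)$.

*Good blocks of length $\ell\ge W$.* Suppose the block has a conflict $i$. At least $n=\lfloor\min\{\ell,L\}/3\rfloor$ of its tasks lie on one side of $i$. Move the slot of $i$ to $\delta_i^-$ or $\delta_i^+$, and spread the opposite change evenly over the $n$ adjacent tasks on that side. The two choices give profiles of opposite signs. Take the non-positive one if $x_i\ge-W/2$, and the other one otherwise. This profile vanishes wherever the price changes.

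*Good blocks of length $\ell<W$.* Group their conflicts into maximal clusters in which successive conflicts are at most $W$ apart. By typicality, all blocks of a cluster have their ends at the same barrier, $0$ or $-W$.

At barrier $0$, process the conflicts from left to right and keep the profile constant between them. The two available changes to a slot have opposite signs and differ by at most $B$. So one of them keeps the profile in $[-B,0]$. After the last conflict, return the profile linearly to zero over $W$ tasks. At barrier $-W$, use $[0,B]$ instead.

Different clusters have disjoint supports. The support of a cluster is covered by the ranges $[i,i+W]$ of its conflicts. On each such range $x$ avoids the opposite barrier, so the prices are monotone and vary by at most $2\zeta$.

*Feasibility.* At most two profiles overlap. A negative profile occurs only where $x\ge-3W/4$, and a positive one only where $x\le-W/4$. Hence $x+z$ is a schedule when $W\ge8B$.

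*Cost.* Except at conflicts in bad blocks, each new slot is a best-response time plus an amount $u_i=O(1/W)$ from the linear parts of the profiles. Where $u_i\ne0$, the price is within $\zeta$ of $\mu^*$. So (6) gives $R_i\le Bu_i^2$. At a conflict in a bad block, drive in time $\delta_i^-+u_i$ and wait, at an extra cost of at most $B\mu_{\rm hi}$.

In (3), each bad block thus costs $O(1)$. A good block of length $\ell<W$ costs $O(\zeta)$, and one of length $\ell\ge W$ costs $O(1/\min\{\ell,L\})$. At most $K/L$ blocks are longer than $L$. By Lem. 7.6, the expected total is at most
$$CK\Big(W^{-4}+\zeta^4\sum_{\ell<W}\ell^{-1/2}+\zeta^3\sum_{\ell\ge W}\ell^{-3/2}+L^{-2}\Big)\le CKW^{-7/2}\log^4W.\qquad\square$$

### 7.6 Proofs of Thms. 4.2 and 4.3

Consider a run with a common price $\nu$ and times $t_i\in[\delta_i^-(\nu),\delta_i^+(\nu)]$. For a small constant $\gamma>0$, we name two cases.

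- A *peak* has $\nu\in(\mu^*,\mu^*+\theta/W)$. Its partial sums of $t_i-b_i$ stay in $[0,W]$ and end at $W$. It has a conflict $i$ with $|t_i-t_{i,p}(\nu)|\ge\gamma$ for every route $p$.
- A *valley* has $\nu\in(\mu^*-\theta/W,\mu^*)$. Its partial sums stay in $[-W,0]$ and end at $-W$. It has no conflict.

**Lemma 7.7.** *There are $\gamma>0$ and $\varepsilon\in(0,1/2]$ with the following property. For $\varepsilon N\le n\le2\varepsilon N$, a run of $2N+n$ tasks is a peak with probability at least $c/N$, and a valley with probability at least $c/N$.*

*Proof.* For a peak, put $\nu_1=\mu^*+\theta/W$. Let $E$ be the event that the following hold for the first $N$ tasks, and also for the last $N$ tasks read backward:

- the partial sums of $Y_i(\nu_1)$ stay in $(0,0.46W)$ and end above $0.44W$;
- $\sum(\delta_i(\mu^*)-\delta_i(\nu_1))\in[0.09W,0.11W]$.

The last sum has mean $(1+o(1))W/10$ and variance $O(W)$. Lem. 7.3(b) and Bernstein's inequality give $\Pr[E]\ge c/N$.

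Require also that the partial sums of $Y_i(\mu^*)$ and $Y_i(\nu_1)$ over the middle $n$ tasks stay within $0.01W$ of zero. This is independent of $E$. For small $\varepsilon$, it fails with probability at most $\kappa(1-\kappa)/4$ by Kolmogorov's inequality.

When both events hold, the total of the $Y_i$ exceeds $1.05W$ at $\mu^*$ and is below $0.93W$ at $\nu_1$. Some price between them therefore admits times with $\sum(t_i-b_i)=W$. Each $t_i-b_i$ lies between $Y_i(\nu_1)$ and $Y_i(\mu^*)$. So the partial sums lie in $(0,0.58W)$ on the first and middle parts, and in $(0.43W,W]$ on the last part.

By Lem. 7.2, $\Pr[W+\sum b_i\in\mathcal G\mid E]=\kappa+o(1)$. It remains to exclude conflicts within $\gamma$ of a route time. By (A4), at most $CW$ tasks switch in $[\mu^*,\nu_1]$, except with probability $e^{-cW}$. Each accounts for a set of such totals of measure at most $4\gamma B$, since its time must be within $2\gamma$ of some $t_{i,p}(\mu^*)$. The sum of the middle allowances has conditional density at most $(v\varepsilon N)^{-1/2}$. For small $\gamma$, these totals have probability at most $\kappa/4$ given $E$. Hence a peak has conditional probability at least $\kappa/2-o(1)$.

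For a valley, use $-Y_i$ and $\nu_1=\mu^*-\theta/W$. Lem. 7.2 gives no conflict with conditional probability $1-\kappa+o(1)$, which exceeds the failure probability of the middle part by a constant. □

A *pattern* is a guarded run consisting of a valley, a peak, a valley and a peak, with lengths as in Lem. 7.7. These four pieces satisfy (2) on their own. By Lem. 7.4, they are four consecutive blocks of the full equilibrium.

A pattern and its guards span at most $14N$ tasks. In a stretch of $15N$ tasks, sum over $N$ starting positions and over the four lengths. The expected number of patterns lying in the stretch with their guards is at least
$$N\cdot(cN)^4\cdot(c/N)^4\cdot(c/N)\ge c.$$
A stretch holds at most seven patterns, because each is determined by its first block, which has at least $2N$ tasks. So each of $\lfloor K/(15N)\rfloor$ disjoint stretches contains a pattern with probability at least $c$, independently of the others.

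**Proof of Thm. 4.2.** Take a feasible plan generated by optimal multipliers, with driving times $d_i$ and slots $t_i'$. Then $d_i=t_i$ except at conflicts, and $R_i=\mu_i(t_i'-d_i)$.

On the first peak of a pattern, $\sum d_i\le\sum b_i+W=\sum t_i$. Its conflict therefore has $d_i\le t_i-\gamma$. Over this peak and the two valleys together, $\sum t_i'\ge\sum b_i-W=\sum t_i$. So the truck waits at least $\gamma$ there, which contributes at least $\gamma\mu_{\rm lo}$ to (3). Hence $\mathbb E[\mathrm{LOSS}+\mathrm{GAP}]\ge cK/W^2$. Subtracting the upper bound of Thm. 4.1 gives the lower bound.

For the upper bound, keep the equilibrium schedule and use the fastest best response for every task. This costs at most $B\mu_{\rm hi}$ per block. By Lem. 7.6, the expected number of blocks is at most $CK(W^{-4}+\zeta^3\sqrt L+1/L)\le CKW^{-2}\log^2W$. □

**Proof of Thm. 4.3.** Every pattern contains a conflict. The upper bound follows from Thm. 3.1(c) and the independence of the stretches.

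For the lower bound, put $h=BW/K$. By (A4), with probability at least $(1-B^2h)^K\ge e^{-CW}$, no task has a switching price within $h$ of $\mu^*$. Given this event, the $Y_i(\mu^*)$ remain independent and identically distributed, with mean $O(h)$ and variance at least $v$.

Start their walk anywhere in $[-W/8,W/8]$. By the invariance principle, with probability at least $c$ it stays in $[-W/4,W/4]$ for $N$ steps and ends in $[-W/8,W/8]$. So all $K$ partial sums lie in $[-W/4,W/4]$ with probability at least $e^{-CK/N}$.

In that case (4) puts the clearing price of the whole sequence within $h$ of $\mu^*$, so no task switches there. Moving from $\mu^*$ to the clearing price changes all times in the same direction, by at most $W/4$ in total. The partial sums of $t_i-b_i$ then have range at most $W$.

Having no switch at the clearing price, and having range at most $W$, are invariant under cyclic shifts. A primitive sequence with both properties is a single block without a conflict. Lem. 7.1 gives
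$$\Pr[\mathrm{GAP}=0]\ge K^{-1}e^{-CW}e^{-CK/W^2}.$$
Since $K\ge W^6$, both $W$ and $\log K$ are at most $K/W^2$. □

### 7.7 Proof of Thm. 5.1

When $W=\infty$, the prices are non-increasing. Round the conflicts from left to right as in Appendix 7.5, keeping the accumulated change in $[-B,0]$, and wait out the remainder after the last task. This plan is generated by optimal multipliers. By (3), its fuel exceeds $\max D$ by at most $B\sum_{i<K}(\mu_i-\mu_{i+1})+B\mu_K\le B\mu_{\rm hi}$.

Let $q_\ell$ be the probability that no task of a run of length $\ell$ switches at the run's clearing price. Lem. 7.2 with $n=\ell$ gives $q_\ell=1-\kappa+e_\ell$, where $e_\ell=O(\ell^{-1/6})$.

By Thm. 3.1, the blocks form the unique partition of the tasks into primitive runs with strictly decreasing clearing prices. For given lengths $\ell_1,\dots,\ell_r$, the runs are independent. By Lem. 7.1, run $j$ is primitive and conflict-free with probability $q_{\ell_j}/\ell_j$. The clearing prices are almost surely distinct, so exactly one of the $r!$ orders of the runs is decreasing. Thus $p_K=\Pr[\mathrm{GAP}=0]$ satisfies
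$$p_K=\sum_{r\ge1}\frac1{r!}\sum_{\ell_1+\dots+\ell_r=K}\ \prod_{j=1}^r\frac{q_{\ell_j}}{\ell_j}.$$
With $p_0=1$, this says
$$\sum_{K\ge0}p_Kz^K=(1-z)^{\kappa-1}H(z),\qquad H(z)=\exp\Big(\sum_{\ell\ge1}\frac{e_\ell z^\ell}{\ell}\Big)=\sum_{n\ge0}h_nz^n.$$

Since $\sum|e_\ell|/\ell<\infty$, we have $\sum|h_n|<\infty$. Differentiating $H$ gives $nh_n=\sum_{\ell=1}^ne_\ell h_{n-\ell}\to0$. The coefficients $\alpha_n$ of $(1-z)^{\kappa-1}$ satisfy $\alpha_n\sim n^{-\kappa}/\Gamma(1-\kappa)$.

In $p_K=\sum_nh_n\alpha_{K-n}$, the terms with $n\le K/2$ sum to $(H(1)+o(1))\alpha_K$ by dominated convergence. The remaining terms sum to $o(1/K)\sum_{n\le K/2}\alpha_n=o(K^{-\kappa})$. This proves the theorem with $C_0=H(1)/\Gamma(1-\kappa)>0$. □
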